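\documentclass[11pt,onecolumn]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\CS}{\mathit{CS}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{A Third of the Synergy in Planar Graph Games,\\ and the Exact Share on Every Surface}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{Weighted Graph Game} the agents are the vertices of a simple graph with positive and negative edge weights, and a coalition earns the weight of the edges inside it. Bachrach, Kohli, Kolmogorov and Zadimoghaddam showed that on a planar graph some coalition structure earns at least $1/18$ of the total positive weight. We ask for the largest share that can always be earned.

For planar graphs the answer is exactly $1/3$. In fact there is a lottery over coalition structures that never joins the ends of a negative edge, and joins the ends of each positive edge with probability exactly $1/3$. It can be sampled in expected polynomial time. Such a lottery also exists for every $K_5$-minor free graph. For graphs on any closed surface $S$ the share is exactly $1/(\omega(S)-1)$, where $\omega(S)$ is the order of the largest complete graph that embeds in $S$. For graphs of treewidth at most $k$ it is exactly $1/k$. For treewidth, and for surfaces other than the sphere, a deterministic polynomial time algorithm attains the share.
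\end{abstract}

\section{Introduction}

Suppose that a group of agents has to be split into teams. Some pairs of agents gain from being teammates, and some pairs lose. Ideally we would collect every gain and avoid every loss. This is rarely possible, because an agent may have two good partners who cannot work with each other. What share of the total gain can always be collected?

The setting is that of the \emph{Weighted Graph Games} (WGGs) of Deng and Papadimitriou~\cite{DP}. Bachrach, Kohli, Kolmogorov and Zadimoghaddam~\cite{BKKZ} gave approximation algorithms for the optimal coalition structure in sparse WGGs. They call a set of positive edges \emph{feasible} if some partition of the agents keeps all of them inside coalitions and cuts every negative edge. They cover the positive edges by a few feasible sets and return the heaviest one. This gives ratio $18$ for planar graphs, $O(k^2)$ for treewidth $k$, and $O(h^2\log h)$ for graphs that exclude a minor on $h$ vertices.

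These ratios are measured against the total positive weight, so they also say something about the games themselves: in a planar game, conflicts can destroy only a bounded part of the synergy. We call the worst ratio between the total positive weight and the optimal welfare the \emph{synergy ratio} of a class of graphs. To our knowledge, its exact value has not been studied.

\emph{Our contribution}: We determine the synergy ratio of the following classes. Graphs are simple, and weights are arbitrary rationals.
\begin{itemize}
\item For planar graphs it is $3$ (Theorem~\ref{thm:planar}). The guarantee comes from a lottery that depends only on the signs of the edges and treats all positive edges equally. We sample it in expected polynomial time (Theorem~\ref{thm:sample}).
\item For $K_5$-minor free graphs it is also $3$ (Theorem~\ref{thm:k5}). Here we prove existence only.
\item For graphs embeddable in a closed surface $S$ it is $\omega(S)-1$, where $\omega(S)$ is the order of the largest complete graph that embeds in $S$ (Theorem~\ref{thm:surface}). So, as in map coloring, on every surface the worst case is a clique. When $S$ is not the sphere, the algorithm is deterministic and polynomial.
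\item For treewidth at most $k$ it is $k$ (Theorem~\ref{thm:degree}). The algorithm is deterministic, runs in time polynomial in the input for all $k$, and needs no tree decomposition.
\end{itemize}
The constants are optimal relative to the total positive weight. They are also approximation ratios for the optimal welfare, but we do not claim that they are the best such ratios.

The strongest earlier bounds that we know are implicit in the work of Axenovich, D\"orr, Rollin and Ueckerdt~\cite{ADRU}. They cover graphs by forests whose components are induced subgraphs. The positive edges of such a forest form a feasible set. Their results therefore give ratio $5$ for planar graphs, through Borodin's acyclic coloring theorem~\cite{Borodin}, and $2d$ for $d$-degenerate graphs. For treewidth $k$ they give $k+1$ when $k$ is even, and already the exact value $k$ when $k$ is odd. They also show that some planar graphs need four such forests, so these covers cannot give ratio $3$. Our proofs use no coloring of the vertices.

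{\bf Preliminaries:}
All graphs are finite and simple. For a set $F$ of edges we write $w(F)=\sum_{e\in F}w(e)$.

\begin{definition}
A WGG is a graph $G=(V,E)$ with weights $w:E\to\mathbb{Q}$. A \emph{coalition structure} $\CS$ is a partition of $V$, and its parts are \emph{coalitions}. It \emph{achieves} an edge if both ends lie in one coalition. Its value $v(\CS)$ is the total weight of the achieved edges, and $\OPT$ is the maximum value.
\end{definition}

We write $E^+=\{e\in E: w(e)>0\}$ and $W=w(E^+)$, so $\OPT\le W$. A coalition structure is \emph{conflict-free} if every edge that it achieves is in $E^+$. Thus it avoids the edges of weight zero as well as the negative ones. Nonadjacent agents may share a coalition.

\section{Determining the Synergy Ratio}

We first define the quantity that we study, and the lotteries that certify it.

\begin{definition}
The \emph{synergy ratio} of a class of graphs is the least $k\ge 1$ such that $\OPT\ge W/k$ in every WGG whose graph belongs to the class.
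\end{definition}

\begin{definition}
Let $G=(V,E)$ and $P\subseteq E$. A \emph{$k$-lottery} for $(G,P)$ is a probability distribution on coalition structures that achieves each edge of $P$ with probability exactly $1/k$, and each edge of $E\setminus P$ with probability $0$.
\end{definition}

\begin{lemma}\label{lem:equiv}
For a graph $G$ and a number $k\ge1$, the following are equivalent.
\begin{itemize}
\item[(a)] For all weights, $\OPT\ge W/k$.
\item[(b)] For all weights, some conflict-free coalition structure has value at least $W/k$.
\item[(c)] For every $P\subseteq E$ there is a $k$-lottery for $(G,P)$.
\end{itemize}
\end{lemma}
\begin{proof}
A $k$-lottery for $(G,E^+)$ is supported on conflict-free structures and has expected value $W/k$. So (c) implies (b), which implies (a). Suppose that (c) fails for $P$. Then the vector $\mathbf 1_P/k$ is outside the convex hull of the finitely many indicator vectors of achieved edge sets. A rational hyperplane separates it strictly from that hull. Taking its normal as the weights gives $\OPT<w(P)/k\le W/k$, so (a) fails.
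\end{proof}

\subsection{Lower Bounds}

One example gives all of our lower bounds. It is the independent set reduction of~\cite{BKKZ}, applied to a clique.

\begin{lemma}\label{lem:lower}
A class that contains $K_{k+1}$ has synergy ratio at least $k$, even if all weights are $\pm1$.
\end{lemma}
\begin{proof}
Give weight $+1$ to the $k$ edges at one vertex $s$, and weight $-1$ to all other edges. Then $W=k$. A coalition of $s$ and $j$ other agents has value $j-\binom j2\le1$, and a coalition without $s$ has value at most $0$. Hence $\OPT\le1$.
\end{proof}

\subsection{Bounded Treewidth Graphs}

Our deterministic algorithms shrink the game one vertex at a time. Each step secures a $1/k$ share of the positive weight that it removes.

\begin{definition}
A \emph{$k$-reduction} of a WGG $(G,w)$ consists of a number $m\ge0$ and a WGG $(G',w')$, with value function $v'$ and total positive weight $W'$, such that:
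\begin{itemize}
\item[(i)] $G'$ is a minor of $G$ with fewer vertices, and $W\ge W'\ge W-km$;
\item[(ii)] every conflict-free structure $\CS'$ of $(G',w')$ can be turned in polynomial time into a conflict-free structure $\CS$ of $(G,w)$ with $v(\CS)\ge v'(\CS')+m$.
\end{itemize}
\end{definition}

If $v'(\CS')\ge W'/k$, then $v(\CS)\ge W/k$. So if we can apply $k$-reductions until no positive edge is left, we can start from singletons, undo the reductions, and obtain a conflict-free structure of value at least $W/k$.

The numbers stay small along the way. Resetting a negative weight to $0$ changes neither the conflict-free structures nor their values, and our reductions only add and subtract weights. After clearing denominators, all weights can therefore be kept integral and between $0$ and the initial $W$.

\begin{lemma}\label{lem:vertex}
If $G$ has a vertex of degree at most $k$, then a $k$-reduction can be found in polynomial time.
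\end{lemma}
\begin{proof}
Let $z$ be such a vertex. If no edge at $z$ is positive, take $G'=G-z$ and $m=0$, and put $z$ in a coalition of its own.

Otherwise let $zu$ be a heaviest edge at $z$, and let $m=w(zu)>0$. Let $p$ be the number of positive edges at $z$, and let $X$ be the set of neighbors $x$ of $z$ with $w(zx)\le0$. Then $p+|X|\le k$. Delete $z$. For each $x\in X$, add the edge $ux$ with weight $0$ if it is missing, and then lower the weight of $ux$ by $m$ whether or not it is new. Call the result $(G',w')$. The graph $G'$ is a subgraph of the contraction $G/zu$, and
\[
W\ \ge\ W'\ \ge\ W-pm-|X|m\ \ge\ W-km .
\]

Let $\CS'$ be conflict-free in $(G',w')$, and let $C$ be the coalition of $u$. The new edges are negative, and no weight was raised. So $\CS'$ is also conflict-free in $G-z$ under $w$, and its value there is $v'(\CS')+m|C\cap X|$. If $C\cap X\neq\emptyset$, put $z$ in a coalition of its own. If $C\cap X=\emptyset$, add $z$ to $C$. In the second case all edges from $z$ to $C$ are positive, and one of them has weight $m$. In both cases the result is conflict-free and has value at least $v'(\CS')+m$.
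\end{proof}

\begin{theorem}\label{thm:degree}
There is a deterministic polynomial time algorithm with the following guarantee for every integer $k\ge1$. If every nonempty minor of $G$ has a vertex of degree at most $k$, it returns a conflict-free coalition structure of value at least $W/k$. In particular, the graphs of treewidth at most $k$ have synergy ratio exactly $k$.
\end{theorem}
\begin{proof}
Repeatedly apply Lemma~\ref{lem:vertex} to a vertex of minimum degree. This does not require knowing $k$. Taking minors does not increase treewidth, and a nonempty graph of treewidth at most $k$ has a vertex of degree at most $k$. Finally, $K_{k+1}$ has treewidth $k$, so Lemma~\ref{lem:lower} gives the lower bound.
\end{proof}

\subsection{Planar Graphs}

For planar graphs Theorem~\ref{thm:degree} gives only $5$. To reach $3$ we build a lottery directly, by gluing along triangles and contracting edges.

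The \emph{pattern} of a coalition structure on a set $T\subseteq V$ is the partition that it induces on $T$. A lottery for a subgraph is always taken with respect to the edges of $P$ in that subgraph.

\begin{lemma}\label{lem:glue}
Let $V=V_1\cup V_2$ and $T=V_1\cap V_2$, and suppose that no edge joins $V_1\setminus T$ to $V_2\setminus T$. Let $\Lambda_1,\Lambda_2$ be $k$-lotteries for $G[V_1],G[V_2]$ whose patterns on $T$ have the same distribution. Then $(G,P)$ has a $k$-lottery whose restriction to $V_i$ is $\Lambda_i$ for $i=1,2$.
\end{lemma}
\begin{proof}
Draw $\CS_2$ from $\Lambda_2$. Draw $\CS_1$ from $\Lambda_1$, conditioned on having the same pattern on $T$ as $\CS_2$. Then $\CS_1$ has distribution $\Lambda_1$. For each block of the common pattern, merge the coalition of $\CS_1$ and the coalition of $\CS_2$ that contain it, and keep all other coalitions. The result is a partition of $V$ that induces $\CS_i$ on $V_i$. Every edge lies within $V_1$ or $V_2$, so it is achieved with the required probability.
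\end{proof}

Let $T$ be a triangle, which we identify with its vertex set. Suppose that a random coalition structure achieves each edge $e$ of $T$ with probability $x_e$, and puts all of $T$ in one coalition with probability $t$. The other four patterns on $T$ then have probabilities
\begin{equation}\label{eq:pattern}
\Pr[\text{$e$ is the only achieved edge of $T$}]=x_e-t,\qquad
\Pr[\text{no edge of $T$ is achieved}]=1-\sum_{e}x_e+2t .
\end{equation}

Call a triangle \emph{bad} if exactly two of its edges are in $P$, and \emph{separating} if $G-T$ has at least two components. On a bad triangle every $3$-lottery has $t=0$. By~\eqref{eq:pattern} its pattern is then uniform over three possibilities: the first edge of $P$ is achieved, the second is achieved, or neither is. So any two $3$-lotteries can be glued along a bad triangle.

The next lemma lets us control the bad triangles that are not separating.

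\begin{lemma}\label{lem:three}
If three triangles of a planar graph share an edge, then one of them is separating.
\end{lemma}
\begin{proof}
Let the triangles be $sux$, $suy$ and $suz$. Fix a plane drawing, and name the vertices so that the edges $su,sx,sy,sz$ leave $s$ in this cyclic order. The edges $sx$ and $sz$ lie on different sides of the cycle $suy$, and hence so do $x$ and $z$. Every path from $x$ to $z$ therefore meets $\{s,u,y\}$.
\end{proof}

\begin{theorem}\label{thm:planar}
For every planar graph $G=(V,E)$ and every $P\subseteq E$ there is a $3$-lottery for $(G,P)$. Hence every planar WGG has a conflict-free coalition structure of value at least $W/3$, and the synergy ratio of planar graphs is exactly $3$.
\end{theorem}
\begin{proof}
The second sentence follows from the first by Lemmas~\ref{lem:equiv} and~\ref{lem:lower}, since $K_4$ is planar. We prove the first by induction on $|V|+|P|$. If $P=\emptyset$, we use singletons. Assume that $P\ne\emptyset$.

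\emph{Case 1: some bad triangle $T$ is separating.} Let $V_1$ consist of $T$ and one component of $G-T$, and let $V_2$ consist of $T$ and the other components. Both sets are smaller than $V$, so $G[V_1]$ and $G[V_2]$ have $3$-lotteries. Their patterns on $T$ have the same distribution, because $T$ is bad. Lemma~\ref{lem:glue} applies.

\emph{Case 2: no bad triangle is separating.} Call two edges of $P$ \emph{rivals} if they lie in a common bad triangle, and let $r(e)$ be the number of rivals of $e\in P$. A bad triangle through $e$ contains exactly one rival of $e$. Thus Lemma~\ref{lem:three} gives $r(e)\le2$. For each $e\in P$ we define two distributions on coalition structures of $G$.

\emph{Forbidding $e$.} Take a $3$-lottery for $(G,P\setminus\{e\})$, which exists by induction. It achieves $e$ with probability $0$, and every other edge of $P$ with probability $1/3$.

\emph{Contracting $e$.} Identify the ends of $e$ and merge parallel edges. This gives a simple planar graph $G/e$. Let $P'$ consist of those edges of $G/e$ all of whose preimages in $G$ belong to $P$. Take a $3$-lottery for $(G/e,P')$, which exists by induction, and replace the contracted vertex by the two ends of $e$. Then $e$ is always achieved, and any other edge is achieved exactly when its image is. Two distinct edges have the same image exactly when they form a triangle with $e$. So the image of $f\in P\setminus\{e\}$ is outside $P'$ exactly when $f$ is a rival of $e$. Hence $e$ is achieved with probability $1$, its rivals with probability $0$, and every other edge of $P$ with probability $1/3$.

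Neither distribution ever achieves an edge outside $P$. Now make a list of \emph{moves}. For each $e\in P$, the list contains ``contract $e$'' once and ``forbid $e$'' $2-r(e)$ times. Let $M$ be the length of the list. Choose a move uniformly from the list, and draw from its distribution.

Fix $f\in P$. Exactly one move achieves $f$ with probability $1$, namely its contraction. Exactly two moves achieve it with probability $0$, namely the $r(f)$ contractions of its rivals and the $2-r(f)$ moves that forbid it. The other $M-3$ moves achieve it with probability $1/3$. Therefore
\[
\Pr[f\text{ is achieved}]=\frac1M\Big(1+\frac{M-3}{3}\Big)=\frac13 . \qedhere
\]
\end{proof}

The lottery may have exponential support, and Case~1 asks for a sample conditioned on a pattern. Repeating a draw until it has the right pattern costs a factor of three at each level of nested triangles. We keep the total cost polynomial by repeating only the smaller side.

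\begin{theorem}\label{thm:sample}
Given a planar graph $G$ and $P\subseteq E$, one can sample from a $3$-lottery for $(G,P)$ in expected polynomial time.
\end{theorem}
\begin{proof}
Follow the proof of Theorem~\ref{thm:planar}, with a fixed rule for choosing the triangle and the component in Case~1. In Case~2, choose a move and make one recursive call. In Case~1, name the sides so that $|V_1|\le|V_2|$. Make one recursive call on $G[V_2]$. Then make independent recursive calls on $G[V_1]$ until one of them returns the same pattern on $T$, and glue the two structures. This is the distribution of Lemma~\ref{lem:glue}.

We claim that the expected number of leaves of the recursion tree is at most $\max\{1,|V|-3\}^2$. We use the same induction. The claim is clear if $P=\emptyset$, and it is inherited in Case~2. In Case~1 let $n_i=|V_i|-3$, so that $1\le n_1\le n_2$ and $n_1+n_2=|V|-3$. Each call on $G[V_1]$ returns the required pattern with probability $1/3$. So the $j$-th such call is made with probability $(2/3)^{j-1}$, and this event is independent of the random choices inside that call. The expected number of leaves is therefore at most
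\[
n_2^2+\sum_{j\ge1}(2/3)^{j-1}n_1^2\ =\ n_2^2+3n_1^2\ \le\ (n_1+n_2)^2 .
\]
This proves the claim. The depth of the recursion is at most $|V|+|P|\le4|V|$. So the expected number of calls is $O(|V|^3)$, and each contributes polynomial expected work.
\end{proof}

With $P=E^+$ the output is always conflict-free, and its expected value is exactly $W/3$. Its value never exceeds $W$, so it is at least $(1/3-\epsilon)W$ with probability at least $\epsilon$. The guarantee also holds agent by agent: in expectation, each agent keeps exactly a third of the weight of its own positive edges.

\subsection{Minor Free Graphs}

We now extend the planar bound to $K_5$-minor free graphs. Such graphs are pasted together along triangles that need not be bad. If all three edges of a triangle are in $P$, the parameter $t$ in~\eqref{eq:pattern} is not determined, and two lotteries may disagree on it. We avoid the problem by cutting only along triangles that have at least three sides.

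Call a clique $T$ \emph{splitting} if either $|T|=2$ and $G-T$ has at least two components, or $|T|=3$ and $G-T$ has at least three components. The Wagner graph $V_8$ is an $8$-cycle together with the four edges that join opposite vertices. The following form of Wagner's theorem is standard, and we derive it in the appendix.

\begin{lemma}\label{lem:wagner}
An edge-maximal $K_5$-minor free graph is planar, or is $V_8$, or has a splitting clique.
\end{lemma}

\begin{theorem}\label{thm:k5}
For every $K_5$-minor free graph $G=(V,E)$ and every $P\subseteq E$ there is a $3$-lottery for $(G,P)$. Hence the synergy ratio of $K_5$-minor free graphs is exactly $3$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:equiv} and~\ref{lem:lower} it suffices to find the lottery. We use induction on $|V|$. Adding edges to $G$ while keeping $P$ fixed only adds requirements, so we may assume that $G$ is edge-maximal. We go through the cases of Lemma~\ref{lem:wagner}.

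If $G$ is planar, use Theorem~\ref{thm:planar}. Suppose that $G=V_8$. This graph is connected and has $8$ vertices and $12$ edges, so a connected minor on $n$ vertices has at most $n+4$ edges. A graph of minimum degree at least $4$ has $n\ge5$ vertices and at least $2n>n+4$ edges. So every nonempty minor of $V_8$ has a vertex of degree at most $3$. Theorem~\ref{thm:degree} and Lemma~\ref{lem:equiv} give the lottery.

Suppose that $T$ is a splitting clique with $|T|=2$. All $3$-lotteries have the same distribution of patterns on an edge, so induction and Lemma~\ref{lem:glue} apply.

Finally, suppose that $T$ is a splitting triangle. Group the components of $G-T$ into three nonempty sets $U_1,U_2,U_3$. Let $I_i\subseteq[0,1]$ be the set of values of
\[
t=\Pr[\text{all of $T$ lies in one coalition}]
\]
over all $3$-lotteries for $G[T\cup U_i]$. A mixture of $3$-lotteries is a $3$-lottery, so $I_i$ is an interval. For $i\ne j$ the graph $G[T\cup U_i\cup U_j]$ has fewer vertices than $G$, so it has a $3$-lottery. Restricting this lottery to the two sides gives a point $t_{ij}\in I_i\cap I_j$.

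Each of the three intervals contains two of the points $t_{12},t_{13},t_{23}$, and therefore contains their median. For each $i$, choose a lottery for $G[T\cup U_i]$ in which $t$ equals this median. By~\eqref{eq:pattern}, the three lotteries have the same distribution of patterns on $T$. Two applications of Lemma~\ref{lem:glue} finish the proof.
\end{proof}

\subsection{Graphs on Surfaces}

Let $S$ be a closed connected surface of Euler characteristic $c$, and let
\[
H(S)=\Big\lfloor \frac{7+\sqrt{49-24c}}{2}\Big\rfloor .
\]
We use three classical facts; see~\cite{MT,Ringel}.
\begin{itemize}
\item If $S$ is not the sphere, every nonempty graph embeddable in $S$ has a vertex of degree at most $H(S)-1$ (Heawood).
\item If $S$ is not the Klein bottle, then $\omega(S)=H(S)$ (Ringel and Youngs).
\item The Klein bottle has $H(S)=7$ but $\omega(S)=6$ (Franklin).
\end{itemize}

On the Klein bottle, then, removing vertices of low degree gives only ratio $6$, while the lower bound is $5$. We close this gap with a second reduction.

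\begin{lemma}\label{lem:edge}
If a heaviest positive edge $e$ lies in at most $k-1$ triangles, then a $k$-reduction can be found in polynomial time.
\end{lemma}
\begin{proof}
Let $m=w(e)$ and $G'=G/e$. When two edges are merged, give the new edge the sum of their weights if both are positive, and weight $0$ otherwise. The positive edges that we lose are $e$ and at most one more for each triangle through $e$. Each has weight at most $m$, so $W\ge W'\ge W-km$. In a conflict-free structure $\CS'$ of the new game, replace the contracted vertex by the two ends of $e$. The result is conflict-free and has value $v'(\CS')+m$.
\end{proof}

\begin{lemma}\label{lem:klein}
If a graph embeds in the Klein bottle and has minimum degree at least $6$, then each of its edges lies in at most four triangles.
\end{lemma}

The proof, given in the appendix, shows that an edge in five triangles would force a copy of $K_7$.

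\begin{theorem}\label{thm:surface}
For every closed connected surface $S$, the graphs embeddable in $S$ have synergy ratio exactly $\omega(S)-1$. If $S$ is not the sphere, a conflict-free coalition structure of value at least $W/(\omega(S)-1)$ can be found in deterministic polynomial time, without being given an embedding.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:lower} gives the lower bound. The sphere has $\omega(S)=4$ and is covered by Theorem~\ref{thm:planar}. Embeddability in $S$ is preserved by taking minors. So if $S$ is neither the sphere nor the Klein bottle, Theorem~\ref{thm:degree} applies with $k=H(S)-1=\omega(S)-1$.

On the Klein bottle, every game with a positive edge has a $5$-reduction. If some vertex has degree at most $5$, use Lemma~\ref{lem:vertex}. Otherwise use Lemmas~\ref{lem:klein} and~\ref{lem:edge}. Repeating these reductions gives value at least $W/5$.
\end{proof}

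\section{Conclusions and Related Work}

We determined the share of the positive weight that a coalition structure can always collect, for planar graphs, $K_5$-minor free graphs, graphs of given treewidth, and graphs on each surface. In every case the worst game is played on the largest clique in the class.

Finding an optimal coalition structure is NP-hard on planar graphs~\cite{BKKZ,VPJ}. On general graphs it is NP-hard to approximate within $n^{1-\epsilon}$, even with weights in $\{-1,0,1\}$; see~\cite{BCMSZ}, which treats the problem as welfare maximization in additively separable hedonic games.

The positive edges cut by a conflict-free structure form a multicut, with the negative edges as demands. Theorem~\ref{thm:planar} thus says that if the supply and demand edges together form a simple planar graph, then some multicut uses at most $2/3$ of the total capacity. Garg, Kumar and Seb\H{o}~\cite{GKS} proved that such instances have flow--multicut gap at most $2$. Applied to the fractional multicut that gives every supply edge length $1/2$, this yields only the trivial bound. They also describe the planar duality between multicuts and edge sets that cover bridges.

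Cheriyan, Jord\'an and Ravi~\cite{CJR} showed that an edge set covering a laminar family twice contains a cover with at most $2/3$ of its weight. Through this duality, their theorem gives the planar bound $W/3$ when the positive edges form a forest. Theorem~\ref{thm:planar} removes that restriction. Gluing convex combinations across small cuts is a familiar tool in network design, for example in the work of Carr and Ravi~\cite{CR}. The reweighting in Lemma~\ref{lem:vertex} is in the spirit of the local ratio method~\cite{BE}. It also resembles a step of Boyd et al.~\cite{BCC}, who adjust costs so that both ways of lifting a solution are equally good.

Several questions remain open. First, our planar lottery is a fractional cover. Can the positive edges of every planar game be covered by three feasible sets? The number needed is at least $3$ by Lemma~\ref{lem:lower}, and at most $5$ by~\cite{ADRU}. Second, we do not know a deterministic polynomial time algorithm that always attains $W/3$ on planar graphs.

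Third, our results give synergy ratio $h-2$ for $K_h$-minor free graphs when $h\in\{3,4,5\}$, the first two cases being treewidth $1$ and $2$. What happens for larger $h$? Take a $K_{h-1}$-minor free graph $F$, add a vertex $s$ adjacent to all of its vertices, and let $P$ be the set of edges at $s$. The new graph is $K_h$-minor free. In a $k$-lottery, the teammates of $s$ form an independent set of $F$ that contains each vertex with probability $1/k$. So $k$ is at least the fractional chromatic number of $F$. The formula $h-2$ for $h=6$ would therefore imply the fractional four color theorem. A recent preprint~\cite{OAI} gives graphs whose fractional chromatic number exceeds their Hadwiger number, and these make the formula fail for some large $h$. An upper bound of $O(h\sqrt{\log h})$ follows from the density of minor free graphs~\cite{Thomason}, together with either~\cite{ADRU} or Theorem~\ref{thm:degree}. We do not know whether the synergy ratio is $O(h)$.

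\section{Appendix: Detailed Proofs}

\noindent{\bf Lemma~\ref{lem:wagner}.}
An edge-maximal $K_5$-minor free graph is planar, or is $V_8$, or has a splitting clique.

\begin{proof}
Graphs on at most three vertices are planar. Wagner's theorem~\cite{Wagner} (see \cite[Theorem 7.3.4]{Diestel}) states that every larger edge-maximal $K_5$-minor free graph can be built from plane triangulations and copies of $V_8$ by repeatedly pasting along edges and triangles. We prove the conclusion for every graph built in this way, by induction on the construction.

Let $G=G_1\cup G_2$, where $G_1\cap G_2$ is a clique $Q$ on two or three vertices. We may assume that each $G_i$ has a vertex outside $Q$. If $|Q|=2$, then $Q$ is splitting. So let $|Q|=3$.

Suppose that some $G_i$ has a splitting clique $T$. A path in $G-T$ between two vertices of $G_i$ can leave and reenter $G_i$ only through the clique $Q\setminus T$. It can therefore be shortened to a path in $G_i-T$. Thus $G-T$ has at least as many components as $G_i-T$, and $T$ is splitting in $G$.

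Otherwise $G_1$ and $G_2$ are both planar by induction, because $V_8$ has no triangle. If $G_1-Q$ or $G_2-Q$ is disconnected, then $G-Q$ has at least three components, and $Q$ is splitting. If both are connected, then $Q$ bounds a face in a plane drawing of each $G_i$. Drawing $G_1$ inside $Q$ and $G_2$ outside shows that $G$ is planar.
\end{proof}

\noindent{\bf Lemma~\ref{lem:klein}.}
If a graph embeds in the Klein bottle and has minimum degree at least $6$, then each of its edges lies in at most four triangles.

\begin{proof}
Fix an embedding. Euler's formula gives $|E|\le3|V|$, with equality only if every face is a disc bounded by a triangle. The degree condition forces equality, so the graph is a $6$-regular triangulation. For each vertex, the edges opposite to it in its six faces form a $6$-cycle through all of its neighbors. We call this cycle its \emph{link}.

Suppose that the edge $su$ lies in five triangles. Then $s$ and $u$ have the same five other neighbors. Let $sua$ and $sub$ be the two faces on $su$. Write the link of $s$ as $(u,a,x,y,z,b)$. The link of $u$ is then $(s,a,p,q,r,b)$, where $\{p,q,r\}=\{x,y,z\}$.

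If $p=x$, the link of $a$ contains the $3$-cycle $(x,s,u)$, which is impossible. In the same way $r\ne z$. If $q=y$, then $p=z$ and $r=x$, and the link of $y$ contains the $4$-cycle $(x,s,z,u)$, which is also impossible. So $(p,q,r)$ is $(y,z,x)$ or $(z,x,y)$. Exchanging the names of $a$ and $b$, and of $x$ and $z$, turns the second case into the first. We may thus assume that the link of $u$ is $(s,a,y,z,x,b)$.

The link of $x$ contains the paths $a,s,y$ and $z,u,b$, which cover its six vertices. Its remaining two edges are either $yz$ and $ab$, or $yb$ and $az$. In the first case $xyz$ is a face, although the edge $yz$ already lies on the two faces $syz$ and $uyz$. So $xyb$ and $xaz$ are faces. The link of $y$ now contains the path $b,x,s,z,u,a$, and hence also the edge $ab$.

We have found the edges $ax,xy,yz,zb$ in the link of $s$, the edges $ay,zx,xb$ in the link of $u$, and the edges $yb,az,ab$. These are all ten pairs in $\{a,x,y,z,b\}$. Together with $s$ and $u$ these vertices form a $K_7$. By Franklin's theorem $K_7$ does not embed in the Klein bottle, a contradiction.
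\end{proof}

\end{document}
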